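\documentclass[a4paper, 12pt]{article}

\usepackage[sort&compress]{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\usepackage{amsthm, amsmath, amssymb}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\prob}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\var}{\mathsf{V}}
\newcommand{\nm}{{\sf N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\kl}{kl}

\title{Sharp thresholds for mean-field structure learning and uncertainty quantification in sparse regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Mean-field approximations to spike-and-slab posteriors are known to concentrate at optimal rates. This paper asks whether their variable selection and uncertainty quantification are equally reliable. For regression with $n$ observations, $p$ independent Gaussian predictors and about $s$ effects, I find the limiting error, spread and number of false discoveries of the mean-field approximation over the whole range $n \gg sL$, where $L=\log(p/s)$. Even when the prior is correct, the spread is right to first order if and only if $n \gg sL^2$. Below a second threshold of order $sL^2/\log L$, whose constant is explicit, the approximation gives inclusion probability tending to one to a number of null variables proportional to $s$. The exact posterior has neither defect, and neither does a closed-form product measure.
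\end{abstract}

\section{Introduction}
\label{S:intro}

Since \citet{mitchell}, a standard Bayesian approach to variable selection has been to put a spike-and-slab prior on the coefficients of the linear model
\begin{equation}
\label{eq:model}
y = X\theta + z, \qquad z \sim \nm_n(0,I),
\end{equation}
where $X$ is $n \times p$. Here the entries of $X$ are independent $\nm(0,1/n)$ variables, independent of $z$, so each column $X_j$ has roughly unit length. The true vector $\theta^\star$ is sparse, with about $s$ non-zero entries. Write $L=\log(p/s)$. The optimal squared error for estimating $\theta^\star$ is then of order $sL$, and the natural sample size requirement is $n \gg sL$.

When $p$ is large, the posterior is often replaced by its {\em mean-field approximation}, the product measure closest to it in Kullback--Leibler divergence \citep{carbonetto, ormerod}. In the sequence model, \citet{martin} proposed to skip the approximation step and define a product measure directly. He closed by asking where the boundary of such simple approaches lies. In regression, concentration rates survive when posterior dependence is ignored; do structure learning and uncertainty quantification survive too?

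The existing theory has two parts. On the positive side, \citet{ray} and \citet{yang} established concentration rates for sparse mean-field approximations; see \citet{li} for recent results on richer families. \citet{mukherjee} gave conditions under which the mean-field log-normalizing constant is correct to within $o(p)$, and \citet{lee} proved limit theorems for linear functionals under weak dependence. On the negative side, mean-field inference is known to be inaccurate for a fixed prior and $n$ proportional to $p$ \citep{qiu, celentano}, and \citet{ghorbani} showed that it can report spurious structure in topic models. These three papers are the closest to the present one. Their regimes are ones in which the estimation error is comparable to the noise. When $n \gg sL$, the error is negligible relative to the noise and every set of $O(s)$ columns is asymptotically orthonormal, so one might expect no trouble.

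I show that this expectation is wrong, and locate the boundary exactly. For $\theta^\star$ drawn from the prior, the results are as follows.
\begin{itemize}
\item The mean-field approximation concentrates at the optimal rate whenever $n \gg sL$.
\item Its total variance is correct to first order if and only if $n \gg sL^2$. If $n=O(sL^2)$, its credible balls have coverage tending to zero.
\item There is a sharp threshold $n^\star=w_0\, sL^2/\log L$, with $w_0$ explicit. The approximation selects $s\,w_0(1-n/n^\star)_+ + o(s)$ null variables, and all but $o(s)$ of them have inclusion probability tending to one.
\item For $sL \ll n \ll n^\star$, its squared error is twice the Bayes risk, and its total variance is a vanishing fraction of that risk.
\item The exact posterior has none of these defects. Neither does a directly defined product measure of the kind Martin proposed.
\end{itemize}
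The formulas for the mean-field approximation also hold for fixed $\theta^\star$, with no lower bound on the size of the non-zero effects.

Section~\ref{S:background} defines the three measures being compared, and Section~\ref{S:properties} states the results. Section~\ref{S:example} evaluates the limits in an example and describes the mechanism. Section~\ref{S:discuss} concludes, and the proofs are in Appendix~\ref{S:proofs}.

\section{Three data-dependent measures}
\label{S:background}

\subsection{The prior and its posterior}

Fix $a>0$. The prior is $\Pi=G^{\otimes p}$, where
\[ G=\omega\,\nm(0,\tau^2)+(1-\omega)\,\delta_0, \qquad \omega=s/p, \qquad \tau^2=2aL. \]
An effect can be told apart from the nulls when its size exceeds $\sqrt{2L}$. So $\tau^2 \asymp L$ is the one scale on which detectable and undetectable effects both make up a non-vanishing share of the slab. In units of $\sqrt{2L}$, the slab has the $\nm(0,a)$ density, which I denote by $g$. Let $\Pi^n$ be the posterior under \eqref{eq:model}.

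\subsection{The mean-field approximation}

Let $\hQ$ be any minimizer of $\KL(Q\|\Pi^n)$ over product measures $Q=\bigotimes_j q_j$. One exists, because the sublevel sets of the divergence are weakly compact and the product measures form a closed set. Each factor is optimal given the others, which forces
\begin{equation}
\label{eq:family}
q_j=\phi_j\,\nm(\mu_j,\sigma_j^2)+(1-\phi_j)\,\delta_0,
\end{equation}
with
\begin{equation}
\label{eq:stationary}
\sigma_j^{-2}=\|X_j\|^2+\tau^{-2}, \qquad \logit\phi_j=\logit\omega+\log\frac{\sigma_j}{\tau}+\frac{\mu_j^2}{2\sigma_j^2}.
\end{equation}
Thus $\hQ$ is the approximation of \citet{carbonetto}. Its mean is denoted by $\hat\theta$.

\subsection{A direct construction}

Under the prior $G$, the posterior based on one observation $x$ with unit normal noise is
\[ \pi(\cdot\mid x)=\rho(x)\,\nm(\kappa x,\kappa)+\{1-\rho(x)\}\,\delta_0, \qquad \logit\rho(x)=\tfrac12\kappa x^2-L', \]
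where
\[ \kappa=\frac{\tau^2}{1+\tau^2}, \qquad L'=\log\frac{1-\omega}{\omega}+\tfrac12\log(1+\tau^2)=L+\tfrac12\log L+O(1). \]
In the spirit of \citet{martin}, define
\[ \Delta^n=\bigotimes_{j=1}^p \pi(\cdot\mid Y_j), \qquad Y_j=\sqrt n\,X_j^\top y/\|y\|. \]
This has the form \eqref{eq:family} and needs no optimization. Reducing selection to a sequence problem through statistics like $Y_j$ is a familiar device \citep{genovese, ndaoud}. Its role here is to separate the effect of using a product measure from the effect of choosing that measure variationally.

\section{Asymptotic properties}
\label{S:properties}

\subsection{Concentration}

Throughout, $p$ and $s$ depend on $n$, and
\begin{equation}
\label{eq:regime}
L\to\infty, \qquad \log p=o(s), \qquad sL=o(n).
\end{equation}
Let $S$ be the support of $\theta^\star$. Split it into the strong effects $S_1=\{j:\theta_j^{\star2}>2L\}$ and the weak effects $S_0=S\setminus S_1$. I assume that
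\begin{equation}
\label{eq:truth}
|S|=O(s), \qquad \|\theta^\star\|^2=O(sL^2), \qquad \#\{j:|\theta_j^{\star2}-2L|\le\alpha_nL\}=o(s)
\end{equation}
for every sequence $\alpha_n\to0$. The last condition says that the effects do not pile up at the detection boundary.

The limits depend on $\theta^\star$ only through the energy of its weak effects. Put
\[ w_n=\frac1{2sL}\sum_{j\in S_0}\theta_j^{\star2}, \qquad \lambda=\frac{2sL^2}{n}, \qquad f_n=\Bigl(w_n-\frac{n\log L}{sL^2}\Bigr)_+, \]
and let $v_n$ solve
\begin{equation}
\label{eq:v}
v=\int_{-1}^1x^2\exp\{\lambda(w_n-f_n-2v)x^2\}\,g(x)\,dx.
\end{equation}
The solution is unique because the right-hand side is positive and non-increasing in $v$.

\begin{thm}
\label{thm:rate}
Under \eqref{eq:regime} and \eqref{eq:truth},
\[ \frac{\|\hat\theta-\theta^\star\|^2}{2sL}=w_n+f_n+o_\prob(1), \qquad \frac1{2sL}\int\|\theta-\hat\theta\|^2\,\hQ(d\theta)=v_n+o_\prob(1). \]
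\end{thm}

The sequences $w_n$, $f_n$ and $v_n$ are bounded, so $\hQ$ always concentrates at the rate $sL$. A rate theorem therefore cannot detect the transitions described next.

\subsection{Structure learning}

For $c\in(0,1)$, let $\hat S_c=\{j:\phi_j>c\}$ be the set selected by $\hQ$ at cutoff $c$.

\begin{thm}
\label{thm:selection}
Under \eqref{eq:regime} and \eqref{eq:truth}, for every fixed $c\in(0,1)$,
\[ |(\hat S_c\cap S)\,\triangle\,S_1|=o_\prob(s), \qquad |\hat S_c\setminus S|=s f_n+o_\prob(s). \]
\end{thm}

The count does not depend on $c$, so raising the cutoff from $0.5$ to $0.999$ removes only $o(s)$ false discoveries. For the same reason, $\sum_{j\in\hat S_c}(1-\phi_j)=o_\prob(s)$. This sum is the number of false discoveries that $\hQ$ itself expects to have made.

The most favorable case for a Bayesian method is $\theta^\star\sim\Pi$. By the law of large numbers, every subsequence then has a further subsequence along which, almost surely, \eqref{eq:truth} holds and
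\[ w_n\to w_0=\int_{-1}^1x^2g(x)\,dx. \]
So Theorems~\ref{thm:rate} and \ref{thm:selection} apply with $w_0$ in place of $w_n$, and
\[ f_n=w_0\,(1-n/n^\star)_+, \qquad n^\star=w_0\,\frac{sL^2}{\log L}. \]
The next result shows that the false discoveries come from the variational step.

\begin{thm}
\label{thm:exact}
Assume \eqref{eq:regime} and $\theta^\star\sim\Pi$. Let $Q$ be either $\Pi^n$ or $\Delta^n$, and let $m$ be its mean. Then
\[ \sum_{j=1}^p\{Q(\theta_j\ne0)-1_{S_1}(j)\}^2=o_\prob(s), \]
and both $\|m-\theta^\star\|^2$ and $\int\|\theta-m\|^2\,Q(d\theta)$ equal $2sL\{w_0+o_\prob(1)\}$.
\end{thm}

\subsection{Uncertainty quantification}

Fix $\zeta\in(0,1)$. For a data-dependent measure $Q$, take the smallest ball centered at its mean that has mass at least $1-\zeta$. Let $B_M(Q)$ be that ball with its radius multiplied by a fixed $M\ge1$.

\begin{thm}
\label{thm:uq}
Under \eqref{eq:regime} and \eqref{eq:truth}, the coverage probability of $B_M(\hQ)$ tends to one if $\liminf(M^2v_n-w_n-f_n)>0$, and to zero if $\limsup(M^2v_n-w_n-f_n)<0$. For $\theta^\star\sim\Pi$, the following hold under \eqref{eq:regime}.
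\begin{enumerate}
\item The coverage of $B_M(\hQ)$ tends to one for every $M>1$ if and only if $n/(sL^2)\to\infty$.
\item If $n=O(sL^2)$, the coverage of $B_1(\hQ)$ tends to zero.
\item If $n=o(n^\star)$, the coverage of $B_M(\hQ)$ tends to zero for every $M$.
\item The coverage of $B_M(\Delta^n)$ tends to one for every $M>1$.
\end{enumerate}
\end{thm}

\section{Illustration}
\label{S:example}

Take $a=1$. Then $w_0\approx0.199$, and a fraction $0.317$ of the effects are strong. Table~\ref{tab:limits} lists the limits given by the theorems; they are not simulation results. For $a=1/4$, the false discovery proportion in the last row would be about $0.80$.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\hline
Sample size & False discovery & Squared & Total & Inflation \\
 & proportion & error & variance & needed \\
\hline
$n\gg sL^2$ & $0$ & $1$ & $1$ & $1$ \\
$n^\star\le n\ll sL^2$ & $0$ & $1$ & $1/2$ & $\sqrt2$ \\
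$n\sim n^\star/2$ & $0.24$ & $3/2$ & $1/4$ & $\sqrt6$ \\
$sL\ll n\ll n^\star$ & $0.39$ & $2$ & $0$ & $\infty$ \\
\hline
\end{tabular}
\caption{Limits for $\hQ$ when $\theta^\star\sim\Pi$ and $a=1$. Squared error and variance are relative to those of the exact posterior. For $\Delta^n$, the first row applies at every sample size shown.}
\label{tab:limits}
\end{table}

The mechanism is as follows. The weak effects cannot be located, so they stay in the residual and make it longer than pure noise. A product measure can account for this excess in two ways. It can spread small inclusion probabilities over many nulls, with total second moment $2sLv$, or it can commit to $sf$ particular nulls. The proof shows that, to the required accuracy and up to an additive constant, the divergence per effect is
\begin{equation}
\label{eq:landscape}
f\log L+I(v)+\lambda\bigl\{\tfrac12f^2+fv+v^2-w_n(f+v)\bigr\},
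\end{equation}
where $I$ is the convex conjugate of
\[ \Psi(t)=\int_{-1}^1(e^{tx^2}-1)\,g(x)\,dx. \]
The interaction term starts to distort $v$ when $\lambda\asymp1$. For large $\lambda$, the best $v$ is $(w_n-f)/2$, and \eqref{eq:landscape} reduces to $f\log L+\lambda(w_n-f)^2/4$ plus a constant. Committing to nulls then pays as soon as $\lambda w_n>2\log L$.

\section{Conclusion}
\label{S:discuss}

Ignoring posterior dependence does affect structure learning and uncertainty quantification, at sample sizes where it does not affect the rate. For $s=p^b$ with $0<b<1$, the optimal rate holds once $n\gg s\log p$. Reliable selection needs $n$ of order $s\log^2p/\log\log p$, and a correct spread needs $n\gg s\log^2p$. The product form itself is not responsible, since $\Delta^n$ matches the exact posterior in each of these respects. In this setting, defining the measure directly works better than optimizing it.

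The results have limits. They concern a Gaussian design and slab, and a prior whose expected model size is not of smaller order than the true one. Priors that penalize model size much more heavily are not covered. The proofs apply without change to any local minimizer over the parameters in \eqref{eq:family} whose divergence is within $o(s+s\lambda)$ of the minimum, but they do not say which local minimizer a given algorithm finds. Finally, the two thresholds differ by a factor of order $\log\log(p/s)$, so they will overlap at practical dimensions.

\appendix

\section{Proofs}
\label{S:proofs}

\subsection{Preliminary results}

Asymptotic statements below hold on events whose probability tends to one. Constants $C$ and $c$ never depend on the parameter $\eps$ used later, although $o(\cdot)$ terms may. Write $N=S^c$, $Q\chi=\int\chi\,dQ$, and $x_J$ for the vector $x$ with the coordinates outside $J$ set to zero. Put $\theta^\circ=\theta^\star_{S_1}$ and $\Lambda=1+\lambda$. Then
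\[ (sL)^2/n=s\lambda/2, \qquad sL\sqrt{s/n}\le s\Lambda, \qquad \Lambda=o(L). \]
The Gibbs inequality is $Q\chi\le\KL(Q\|P)+\log Pe^\chi$.

It suffices to argue along subsequences, so assume that $w_n\to w$, $\lambda\to\lambda_0\in[0,\infty]$ and $\lambda^{-1}\log L\to\gamma\in[0,\infty]$. The function $\Psi'$ increases from $0$ to $\infty$. Hence $f_n\to f^*=(w-2\gamma)_+$ and $v_n\to v^*$, where
\[ v^*=\Psi'\{\lambda_0(w-2v^*)\}\ \text{ if }\lambda_0<\infty, \qquad v^*=(w-f^*)/2\ \text{ if }\lambda_0=\infty. \]
Define $U(f,v)=\tfrac12f^2+fv+v^2-w(f+v)$.

Let $W=\sqrt n\,X^\top z/\|z\|$, and let $\Xi$ hold the coordinates of the columns of $X$ in an orthonormal basis of $z^\perp$. Then $z$, $W$ and $\Xi$ are independent, $W\sim\nm_p(0,I)$, and $\Xi$ is $(n-1)\times p$ with independent $\nm(0,1/n)$ entries. The singular values of a standard Gaussian $d\times k$ matrix, $k\le d$, lie within $\sqrt k+t$ of $\sqrt d$ with probability at least $1-2e^{-t^2/2}$ \citep{davidson}. With union bounds, this gives three facts.
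\begin{itemize}
\item[(D1)] $\eta:=n^{-1}+\max_j|\|X_j\|^2-1|+\max_j|\|\Xi_j\|^2-1|=O(\sqrt{\log p/n})=o(\sqrt{s/n})$.
\item[(D2)] The columns of $X$, or of $\Xi$, indexed by $S$ have singular values $1+O(\sqrt{s/n})$.
\item[(D3)] If $kL=o(n)$, all sets of at most $k$ columns of $X$, or of $\Xi$, have singular values $1+o(1)$.
\end{itemize}

For a product measure $Q$ with mean $m$ and coordinate variances $\nu_j$, set
\[ u=m-\theta^\star, \qquad B=W^\top u, \qquad D=Q\|\theta-\theta^\star\|^2, \qquad K=\sum_j\KL(q_j\|\pi_j), \]
where $\pi_j=\pi(\cdot\mid\theta_j^\star+W_j)$. A subscript on $D$ or $K$ restricts the sum over coordinates. Up to an additive constant, $\KL(Q\|\Pi^n)$ equals
\[ \cF(Q)=\KL(Q\|\Pi)+\tfrac12Q\|y-X\theta\|^2, \]
and
\[ Q\|y-X\theta\|^2=(\|z\|-B/\sqrt n)^2+\|\Xi u\|^2+\sum_j\|X_j\|^2\nu_j. \]
Also, $\KL(Q\|\Pi)-B+D/2$ differs from $K$ by a quantity free of $Q$. So $\cF$ differs by such a quantity from a functional $\cG$ satisfying
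\begin{equation}
\label{eq:G}
\cG(Q)=K+\tfrac12(B/\sqrt n-z_0)^2+A(u)+O(\eta D).
\end{equation}
Here $z_0=\|z\|-\sqrt n=o(\sqrt s)$, and
\[ A(x)=\tfrac12\{\|\Xi x\|^2-(1-n^{-1})\|x\|^2\}. \]
For fixed $x$, $A(x)$ has mean zero and variance at most $\|x\|^4/(2n)$.

The first two lemmas treat the null and the non-null coordinates.

\begin{lem}
\label{lem:null}
Consider $\{1-o(1)\}p$ independent standard normal variables $W_j$, and let $\rho_j=\rho(W_j)$.
\begin{enumerate}
\item[(i)] $\sum_{j:W_j^2>2L}(1+W_j^2-2L)=o(s)$.
\item[(ii)] If $W_j^2\le2L$ then $\rho_j\le CL^{-1/2}$. For continuous $\chi$,
\[ \sum_{j:W_j^2\le2L}\rho_j\,\chi(W_j/\sqrt{2L})=s\int_{-1}^1\chi g+o(s). \]
\item[(iii)] $\E\sum_j\rho_j^{1+\eps}\le Cs/(\eps L)$ for $0<\eps\le1$.
\end{enumerate}
\end{lem}

\begin{proof}
The sum in (i) has mean $O(pe^{-L}L^{-1/2})=o(s)$. The first claim in (ii) follows from the formula for $L'$. Let $\varphi_b$ be the $\nm(0,b)$ density. Then
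\[ \frac{\rho(x)}{1-\rho(x)}\,\varphi_1(x)=\frac{\omega}{1-\omega}\,\varphi_{1+\tau^2}(x). \]
This gives the mean of the sum in (ii), and its variance is $O(s)$. For (iii), use $\rho^{1+\eps}\le\frac{\rho}{1-\rho}e^{-\eps|\logit\rho|}$ and the same identity. We have $\varphi_{1+\tau^2}\le CL^{-1/2}$ and $|\logit\rho(x)|\ge c\sqrt L\,\bigl||x|-x_0\bigr|$, where $x_0=(2L'/\kappa)^{1/2}$. Integrating over $x$ gives the bound.
\end{proof}

Let $\kl$ be the divergence between Bernoulli laws. For $q_j$ of the form \eqref{eq:family},
\begin{equation}
\label{eq:kl1}
\KL\{q_j\|\pi(\cdot\mid x)\}\ge\kl\{\phi_j,\rho(x)\}+\tfrac12\phi_j(\mu_j-\kappa x)^2,
\end{equation}
and in general
\begin{equation}
\label{eq:kl2}
\kl(\phi,\rho)\le\phi\log\tfrac1\rho+(1-\phi)\log\tfrac1{1-\rho}\le\kl(\phi,\rho)+\log2.
\end{equation}

\begin{lem}
\label{lem:signal}
Suppose $\sum_{j\in S}(\kappa x_j-\theta_j^\star)^2=o(sL)$. Let $Q$ have the form \eqref{eq:family} with $\sigma_j\le2$, and put $K_S=\sum_{j\in S}\KL\{q_j\|\pi(\cdot\mid x_j)\}$. Then $D_S\le C(K_S+sL)$. If $K_S=o(sL)$, then
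\[ \sum_{j\in S}|\phi_j-1_{S_1}(j)|=o(s), \qquad Q\|\theta_S-\theta^\circ\|^2=o(sL). \]
\end{lem}

\begin{proof}
Write $\rho_j=\rho(x_j)$ and $d_j=\phi_j\{(\mu_j-\theta_j^\star)^2+\sigma_j^2\}$, so that $Q(\theta_j-\theta_j^\star)^2=d_j+(1-\phi_j)\theta_j^{\star2}$. By \eqref{eq:kl1}, $\sum_Sd_j\le4K_S+o(sL)$. Since $\kappa x_j^2=2\logit\rho_j+2L'$, \eqref{eq:kl2} gives
\begin{equation}
\label{eq:miss}
(1-\phi_j)\theta_j^{\star2}\le2(\kappa x_j-\theta_j^\star)^2+4\{\kl(\phi_j,\rho_j)+\log2\}+4L'(1-\phi_j).
\end{equation}
This proves the first claim.

Now let $\alpha_n\to0$ slowly enough. By \eqref{eq:truth} and the assumption on $x$, all but $o(s)$ indices in $S$ have $|\logit\rho_j|\ge\alpha_nL$, with positive sign exactly when $j\in S_1$. By \eqref{eq:kl2},
\[ \sum_S|\phi_j-1_{S_1}(j)|\le\frac{K_S+|S|}{\alpha_nL}+o(s)=o(s). \]
The last claim follows from \eqref{eq:miss} on $S_1$ and from $Q\theta_j^2\le2d_j+4L\phi_j$ on $S_0$.
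\end{proof}

The lemma applies to $x_j=\theta_j^\star+W_j$, since then
\[ \sum_S(\kappa x_j-\theta_j^\star)^2\le2\|W_S\|^2+2\|\theta^\star\|^2/\tau^4=O(s). \]
In that case $K_S=o(sL)$ implies
\begin{equation}
\label{eq:signal}
D_S,\ \|u_S\|^2=2sL\{w+o(1)\}, \qquad |A(u_S)|+|QA(\theta_S-\theta^\star)|=o(s\Lambda).
\end{equation}
For the second statement, the fixed vector $u^\circ=\theta^\circ-\theta^\star$ has $A(u^\circ)=o(s\Lambda)$ by Chebyshev's inequality. By (D2), $|A(x)-A(u^\circ)|\le C\sqrt{s/n}\,\|x-u^\circ\|\|x+u^\circ\|$ for all $x$ supported on $S$.

\begin{lem}
\label{lem:crude}
The minimizer $\hQ$ has the following properties.
\begin{enumerate}
\item[(i)] Uniformly in $j$, $\sigma_j\to1$. For fixed $\delta>0$, $\phi_j>\delta$ implies $\mu_j^2\ge\{2-o(1)\}L$.
\item[(ii)] $\nu_j\le CL$. Moreover, $\var\|\xi\|^2\le CL\,\E\|\xi\|^2$ whenever $\xi$ has independent coordinates, each of which is a constant or a translate of an average of independent draws from $q_j$.
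\item[(iii)] $D=o(n)$.
\end{enumerate}
\end{lem}

\begin{proof}
Part (i) follows from \eqref{eq:stationary} and (D1). For (ii), $\nu_j=\phi_j\sigma_j^2+\phi_j(1-\phi_j)\mu_j^2$, and the fourth central moment of $q_j$ is at most $C\{\phi_j+\phi_j(1-\phi_j)\mu_j^4\}$. By \eqref{eq:stationary}, either $\mu_j^2\le8L$ or $1-\phi_j\le e^{-\mu_j^2/4}$. In both cases the variance is at most $CL$, and the fourth central moment is at most $CL$ times the variance. Averages inherit these two bounds. They imply $\var(\xi_j^2)\le CL\,\E\xi_j^2$, and summing gives (ii).

For (iii), compare with the measure whose factors are $\nm(\theta_j^\star,1)$ on $S$ and $\delta_0$ on $N$. This gives $\cF(\hQ)\le\frac12\|z\|^2+CsL$. Put $t=\|\theta-\theta^\star\|^2/n$ and
\[ \psi(\theta)=\frac n2\log(1+t)-\frac{\|z\|^2}{2}\,\frac t{1+t}. \]
For each $\theta$, the variable $\exp\{\frac12\|z\|^2-\frac12\|y-X\theta\|^2+\psi(\theta)\}$ has conditional mean one given $z$. Its integral against $\Pi$ is therefore at most $s$ with probability at least $1-1/s$. The Gibbs inequality yields $\hQ\psi\le CsL$, so $\hQ\{\log(1+t)-t/(1+t)\}\to0$. Thus $t\to0$ in $\hQ$-probability, and (ii) with Chebyshev's inequality gives $D=o(n)$.
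\end{proof}

\subsection{An upper bound on the minimum}

The false discoveries are chosen so that their columns partly cancel. This is a version of the large average submatrix problem \citep{bhamidi}. The proof combines a second moment bound with concentration, as in \citet{frieze}.

\begin{lem}
\label{lem:subset}
Take $k$ groups of $\ell$ independent $\nm_{n-1}(0,I/n)$ vectors, where $k,\ell\to\infty$ and $h:=k\log\ell=o(n)$. With probability tending to one, one vector can be chosen from each group so that the sum has squared norm at most $k[1-\{2-o(1)\}\sqrt{h/n}]$.
\end{lem}

\begin{proof}
Let $d=n-1$ and rescale the vectors to have covariance $I/d$, which only increases norms. Put $x=2\sqrt{h/d}$, and let $\mathcal N$ count the choices whose sum has squared norm at most $k(1-x)$. By moderate deviations for the chi-square law, each choice succeeds with probability $e^{-h+o(h)}$. So $\E\mathcal N=e^{o(h)}$.

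Suppose two choices share $qk$ vectors. The sum of their squared norms, divided by $k$, is distributed as $\{(1+q)\chi_1+(1-q)\chi_2\}/d$, with $\chi_1,\chi_2$ independent chi-square variables on $d$ degrees of freedom. For $a_i\ge0$ and independent standard normals $Z_i$, one has $\prob\{\sum a_i(Z_i^2-1)\le-t\}\le\exp(-t^2/4\sum a_i^2)$ \citep[Lemma~1]{laurent}. So both choices succeed with probability at most
\[ e^{-2h/(1+q^2)}\le e^{-(2-q)h}, \]
where the inequality is equivalent to $q(1-q)^2\ge0$. There are at most $\binom k{qk}e^{(2-q)h}$ such pairs. Hence $\E\mathcal N^2\le2^k=e^{o(h)}$ and $\prob(\mathcal N>0)\ge e^{-o(h)}$.

The smallest norm of a sum, divided by $\sqrt k$, is a $d^{-1/2}$-Lipschitz function of standard normal variables. By Gaussian concentration, it is at most $\sqrt{1-x}+o(\sqrt{h/d})$ with probability tending to one.
\end{proof}

\begin{lem}
\label{lem:upper}
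Fix $t\in\RR$ and put $v=\Psi'(t)$. Fix $f\ge0$, with $f=0$ if $\gamma=\infty$. Then
\[ \cG(\hQ)/s\le f\log L+tv-\Psi(t)+\lambda U(f,v)+o(\Lambda). \]
\end{lem}

\begin{proof}
Start from the measure with factors $\pi_j$ on $S$ and $\delta_0$ on $N$. It has $|B|\le\|W_S\|\|u_S\|=o(sL)$ and $K=-\sum_N\log\{1-\rho(W_j)\}$. By \eqref{eq:G}, \eqref{eq:signal} and Lemma~\ref{lem:null},
\begin{equation}
\label{eq:start}
\cG=s\int_{-1}^1g+o(s\Lambda).
\end{equation}
Its residual $r=y-Xm$ has $\|r\|^2=\|z\|^2+2sL\{w+o(1)\}$, so
\begin{equation}
\label{eq:resid}
\|r\|/\sqrt n-1=\lambda w/(2L)+o(\Lambda/L).
\end{equation}

Split $N$ into fixed sets $N_1$ and $N_2$, with $|N_1|=\lceil p/\log L\rceil$. I change the factors on $N_1$ and then those on $N_2$. At each stage the columns involved are independent of the current residual $r$. Decompose them along $r$ and $r^\perp$ into independent parts $\tilde W$ and $\tilde\Xi$, as was done along $z$. Suppose the new factors $q_j$ have mean vector $m'$ and total second moment $O(sL)$, and put $\tilde B=\tilde W^\top m'$. The objective then changes by
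\begin{equation}
\label{eq:increment}
\sum_jc_j-\Bigl(\frac{\|r\|}{\sqrt n}-1\Bigr)\tilde B+\frac{\tilde B^2}{2n}+\frac{\|\tilde\Xi m'\|^2-\|m'\|^2}2+o(s\Lambda),
\end{equation}
where
\begin{align*}
c_j&=\KL(q_j\|G)-\KL(\delta_0\|G)-\tilde W_jm_j'+\tfrac12q_j\theta_j^2\\
&=\KL\{q_j\|\pi(\cdot\mid\tilde W_j)\}-\KL\{\delta_0\|\pi(\cdot\mid\tilde W_j)\}.
\end{align*}

{\em First stage.} This is skipped if $f=0$. Otherwise $\log L=O(\lambda)$. Put $k=\lceil fs\rceil$ and $\ell=\lceil e^{\lambda f/2}\rceil$. Choose $\mu>0$ so that $|N_1|\,\prob(\mu\le\tilde W_j\le\mu+1)=2k\ell$. Since $\lambda=o(L)$,
\[ \tfrac12\mu^2=L-\tfrac12\lambda f-\tfrac12\log L+O(\log\log L). \]
With probability tending to one, at least $k\ell$ indices in $N_1$ have $\tilde W_j\in[\mu,\mu+1]$. Apply Lemma~\ref{lem:subset} to $k\ell$ of the corresponding columns of $\tilde\Xi$, and give the $k$ chosen indices the factor $\nm(\mu,1)$. Each of them has
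\[ c_j\le L+\tfrac12\log L-\tfrac12\mu^2+O(1)=\log L+\tfrac12\lambda f+o(\Lambda). \]
Further, $\tilde B=2sL\{f+o(1)\}$, and the fourth term of \eqref{eq:increment} is at most
\[ -\{1-o(1)\}\,k\mu^2\sqrt{k\log\ell/n}=-s\lambda f^2+o(s\Lambda). \]
So the change is at most $s\{f\log L+\lambda(f^2/2-wf)+o(\Lambda)\}$. By the bound (D3) for $\tilde\Xi$, the squared norm of the residual falls by $2sL\{f+o(1)\}$. Thus \eqref{eq:resid} now holds with $w-f$ in place of $w$.

{\em Second stage.} On $N_2$, use \eqref{eq:family} with $\mu_j=\kappa\tilde W_j$, $\sigma_j^2=\kappa$ and
\[ \phi_j=\rho(\tilde W_j)\,e^{t\tilde W_j^2/(2L)}\,1\{\tilde W_j^2\le2L\}. \]
Then $c_j=\phi_j\{t\tilde W_j^2/(2L)-1+o(1)\}$. Lemma~\ref{lem:null}(ii) gives
\[ \sum_jc_j=s\Bigl\{tv-\Psi(t)-\int_{-1}^1g\Bigr\}+o(s), \qquad \tilde B=2sL\{v+o(1)\}. \]
Here $m'$ is independent of $\tilde\Xi$, so the fourth term of \eqref{eq:increment} is $o(s\Lambda)$. The second and third terms sum to $s\lambda\{v^2-(w-f)v\}+o(s\Lambda)$. Adding both stages to \eqref{eq:start} proves the lemma.
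\end{proof}

\subsection{A matching lower bound}

The objective is not convex, and $A(u)$ must be bounded below with the right constant. The idea is to represent the large inclusion probabilities by one draw from $Q$, and the small ones by an average of many draws. The nested fractional moment that results is modeled on the replica symmetry breaking bounds of spin glass theory \citep{guerra}. Put
\[ \Gamma(x,x')=\frac{\|x'\|^4+2\|x'\|^2\|\Xi x\|^2}{4n}. \]

\begin{lem}
\label{lem:two}
Fix an integer $R\ge1$, a number $\beta>0$, and probability measures $P_1,P_2$ on $\RR^p$ that are independent of $\Xi$. With probability at least $1-1/s$, the following holds simultaneously for all $J\subseteq N$ and all laws $Q_1,Q_2$, with finite fourth moments, of vectors supported on $S\cup J$ and $N\setminus J$, respectively. Let $\xi\sim Q_1$, and let $\bar\theta$ be an independent average of $R$ independent draws from $Q_2$. Then
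\begin{align*}
\E\{A(\xi+\bar\theta)-A(\xi_S)\}\ge{}&-\beta^{-1}\{\KL(Q_1\|P_1)+\KL(Q_2\|P_2)+\log s\}\\
&-\beta\,\E\{\Gamma(\xi_S,\xi_N)+R\,\Gamma(\xi,\bar\theta)\},
\end{align*}
where the expectations are over $(\xi,\bar\theta)$ only.
\end{lem}

\begin{proof}
For $b>0$, define
\[ e_b(x,x')=\exp[-b\{A(x+x')-A(x)\}-b^2\Gamma(x,x')] \]
if $x$ and $x'$ have disjoint supports, and $e_b(x,x')=0$ otherwise. In the first case $A(x+x')-A(x)=\langle\Xi x,\Xi x'\rangle+A(x')$. Put $\alpha=b\|x'\|^2/n$. Integrating over the columns in the support of $x'$ gives
\[ \log\E e^{-b\{A(x+x')-A(x)\}}=\frac{n-1}2\{\alpha-\log(1+\alpha)\}+\frac{b\alpha\|\Xi x\|^2}{2(1+\alpha)}\le b^2\Gamma(x,x'). \]
So $e_b(x,x')$ has conditional mean at most one, given the columns in the support of $x$. Define
\[ Z(\xi)=\int e_{\beta R}(\xi,\bar\theta)\,dP_2^{\otimes R}, \qquad \mathcal Z=\int e_\beta(\xi_S,\xi_N)\,Z(\xi)^{1/R}\,P_1(d\xi). \]
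By Jensen's inequality, $Z(\xi)^{1/R}$ has conditional mean at most one, given the columns in the support of $\xi$. Hence $\mathcal Z$ has mean at most one, and $\mathcal Z\le s$ with probability at least $1-1/s$. This event does not involve $J$, $Q_1$ or $Q_2$. On it, the Gibbs inequality gives
\begin{align*}
R^{-1}\E\log e_{\beta R}(\xi,\bar\theta)&\le\KL(Q_2\|P_2)+R^{-1}\E\log Z(\xi),\\
\E\log e_\beta(\xi_S,\xi_N)+R^{-1}\E\log Z(\xi)&\le\KL(Q_1\|P_1)+\log s.
\end{align*}
Combine these and divide by $\beta$.
\end{proof}

From now on $u,B,D,K$ refer to $\hQ$. Fix $\eps=1/R$ with $R\ge5$, and put $\beta=1+2\eps$, $\bar D=D+sL$, and
\[ J=\{j\in N:\phi_j>\eps^2\}, \qquad F=\sum_{j\in J}\phi_j, \qquad H=D_J, \qquad V=D_{N\setminus J}. \]

\begin{lem}
\label{lem:master}
For each fixed $t\in\RR$,
\begin{align}
\cG(\hQ)\ge{}&\frac1\beta\Bigl\{\eps K+(1-2\eps)F\log L+\frac{tV}{2L}-s\Psi(t)\Bigr\}+\hQ A(\theta_S-\theta^\star)\notag\\
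&+\frac{2(1-\eps)B^2-H^2-2HV-2D_S(H+V)}{4n}-\frac{C\eps\bar D^2}n-o(s).\label{eq:master}
\end{align}
\end{lem}

\begin{proof}
In Lemma~\ref{lem:two}, let $Q_1$ and $Q_2$ be the laws of $\theta_{S\cup J}-\theta^\star$ and $\theta_{N\setminus J}$ under $\hQ$. The vector $\xi+\bar\theta$ has independent coordinates and mean $u$, so
\begin{equation}
\label{eq:mean}
\E A(\xi+\bar\theta)=A(u)+O(\eta D).
\end{equation}
Write $\rho_j=\rho(W_j)$ for $j\in N$. The two reference measures below depend only on $W$.

{\em The first divergence.} Put $\rho_j'=\min\{\frac12,L^{1-\eps}\rho_j^{1+\eps}\}$. By Lemma~\ref{lem:null}(iii), $\sum_N\rho_j'=o(s/\log L)$. Take the product of $\pi_j$ on $S$ and $\rho_j'\nm(\kappa W_j,\kappa)+(1-\rho_j')\delta_0$ on $N$, and let $P_1$ be its translate by $-\theta^\star$. For $j\in J$, \eqref{eq:kl2} gives
\[ \kl(\phi_j,\rho_j')\le(1+\eps)\kl(\phi_j,\rho_j)-(1-\eps)\phi_j\log L+3+1\{\rho_j'=\tfrac12\}\log(2L). \]
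Each $j\in N\setminus J$ contributes $\kl(0,\rho_j')\le2\rho_j'$. Therefore
\[ \KL(Q_1\|P_1)\le(1+\eps)K_{S\cup J}-(1-\eps)F\log L+3|J|+o(s). \]

{\em The second divergence.} Let $P_2$ have factors $\delta_0$ on $S$ and $e^{t\theta_j^2/(2L)-b_j}\pi_j(d\theta_j)$ on $N$, with $b_j$ the normalizing constant. If $W_j^2\le2L$, then $b_j\le\rho_j\{e^{tW_j^2/(2L)}-1+o(1)\}$. Otherwise $b_j\le O(W_j^2/L)$. So $\sum_Nb_j\le s\Psi(t)+o(s)$ by Lemma~\ref{lem:null}. Also $\kl(0,\rho_j)\le1+(W_j^2/2-L)_+$. It follows that
\begin{align*}
\KL(Q_2\|P_2)&=K_{N\setminus J}+\sum_J\kl(0,\rho_j)-\frac{tV}{2L}+\sum_Nb_j\\
&\le K_{N\setminus J}+|J|-\frac{tV}{2L}+s\Psi(t)+o(s).
\end{align*}
For large $n$ we have $4|J|\le4F/\eps^2\le\eps F\log L$. The two divergences therefore sum to at most
\begin{equation}
\label{eq:sum}
(1+\eps)K-(1-2\eps)F\log L-\frac{tV}{2L}+s\Psi(t)+o(s).
\end{equation}

{\em The terms in $\Gamma$.} By Lemma~\ref{lem:crude}, $\eps^2L|J|\le H=o(n)$. So (D3) applies to $S\cup J$, and
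\[ \E\|\Xi\xi_S\|^2=\{1+o(1)\}D_S, \qquad \E\|\Xi\xi\|^2=\{1+o(1)\}(D_S+H). \]
Since $m_j^2\le\phi_j\,\hQ\theta_j^2$,
\[ R\,\E\|\bar\theta\|^2=\sum_{N\setminus J}(Rm_j^2+\nu_j)\le(1+\eps)V. \]
Lemma~\ref{lem:crude}(ii) then gives $\E\|\xi_N\|^4\le H^2+CLH$ and $R\,\E\|\bar\theta\|^4\le4\eps V^2+CLV$. As $\xi_S$, $\xi_N$ and $\bar\theta$ are independent,
\begin{equation}
\label{eq:gamma}
\beta\,\E\{\Gamma(\xi_S,\xi_N)+R\,\Gamma(\xi,\bar\theta)\}\le\frac{H^2+2HV+2D_S(H+V)}{4n}+\frac{C\eps\bar D^2}n.
\end{equation}

Insert \eqref{eq:mean}--\eqref{eq:gamma} into Lemma~\ref{lem:two}, and insert the resulting bound on $A(u)$ into \eqref{eq:G}. Finally use $\eta D\le\eps D^2/n+o(s)$ and $(B/\sqrt n-z_0)^2\ge(1-\eps)B^2/n-o(s)$.
\end{proof}

\begin{lem}
\label{lem:order}
We have $D=O(sL)$, $K=o(sL)$ and $H=2LF+o(sL)$. Moreover, $\hat f=F/s$ and $\hat v=V/(2sL)$ satisfy
\[ |\hat f-f^*|+|\hat v-v^*|\le C\sqrt\eps, \]
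and $\hat f\to0$ if $\gamma=\infty$.
\end{lem}

\begin{proof}
{\em Step 1: orders of magnitude.} Take $t=1$ in \eqref{eq:master}. By Lemma~\ref{lem:upper}, its left-hand side is at most $Cs\Lambda$. By (D2),
\[ |\hQ A(\theta_S-\theta^\star)|\le C\sqrt{s/n}\,D_S\le\eps\bar D^2/n+Cs/\eps. \]
Hence $K=O(s+\bar D^2/n)$, which is $o(\bar D)$ by Lemma~\ref{lem:crude}(iii).

Lemma~\ref{lem:signal} now gives $D_S\le CsL+o(\bar D)$. The Gibbs inequality gives $\sum_N\phi_j\le K+(e-1)\sum_N\rho_j=o(\bar D)$. From \eqref{eq:kl1} and $\kappa\to1$, we get $\sum_N\phi_j(\mu_j-W_j)^2=o(\bar D)$. Also $|W_S^\top u_S|=O(\sqrt{sD})=o(\bar D)$. By the Cauchy--Schwarz inequality,
\[ B=H+V+o(\bar D), \qquad H=\sum_J\phi_jW_j^2+o(\bar D). \]
The last sum is at most $2LF+o(s)$ by Lemma~\ref{lem:null}(i), while $H\ge\{2-o(1)\}LF$ by Lemma~\ref{lem:crude}(i). So $H=2LF+o(\bar D)$.

Put $x=(H+V)/(sL)$, so that $\bar D\le C(1+x)sL$. Note that $2(H+V)^2-H^2-2HV\ge(H+V)^2$. Dividing \eqref{eq:master} by $s$ gives
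\[ c(x+\lambda x^2)\le C\lambda x+C\eps\lambda(1+x)^2+C\Lambda+C/\eps+o(1+x). \]
With one sufficiently small value of $\eps$, this yields $x+\lambda x^2=O(1+\lambda)$, so $x=O(1)$. Thus $D=O(sL)$ and $K=O(s\Lambda)=o(sL)$. These two conclusions do not involve $\eps$.

{\em Step 2: the limits.} Return to arbitrary $\eps=1/R$. By Step~1 and \eqref{eq:signal}, inequality \eqref{eq:master} becomes
\begin{equation}
\label{eq:lower}
\cG(\hQ)/s\ge(1-4\eps)\hat f\log L+t\hat v-\Psi(t)+\lambda U(\hat f,\hat v)-C\eps\Lambda,
\end{equation}
with $C$ uniform over bounded $t$. In particular, $\hat f\log L=O(\Lambda)$, so $\hat f\to0$ if $\gamma=\infty$.

Suppose $\lambda_0<\infty$, and put $t^*=\lambda_0(w-2v^*)$, so that $\Psi'(t^*)=v^*$. Compare \eqref{eq:lower} with Lemma~\ref{lem:upper} at $f=0$ and $t^*$. This gives
\[ (t-t^*)\hat v-\{\Psi(t)-\Psi(t^*)\}+\lambda_0(\hat v-v^*)^2\le C\eps. \]
Taking $t=t^*\pm\sqrt\eps$ gives $|\hat v-v^*|\le C\sqrt\eps$.

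Suppose $\lambda_0=\infty$. Take $t=0$ in \eqref{eq:lower} and divide by $\lambda$. Every $v>0$ is available in Lemma~\ref{lem:upper}. So, if $\gamma<\infty$,
\[ \gamma\hat f+U(\hat f,\hat v)\le\min_{f,v\ge0}\{\gamma f+U(f,v)\}+C\eps. \]
The function being minimized is strongly convex, with minimizer $(f^*,v^*)$, and the claim follows. If $\gamma=\infty$, the same argument applies to $U(0,\cdot)$, whose minimizer is $w/2=v^*$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:rate} and \ref{thm:selection}}

It remains to show that the inclusion probabilities on $J$ are close to one.

\begin{lem}
\label{lem:polar}
For fixed $\delta\in(0,\frac12)$, $\#\{j\in N:\delta<\phi_j<1-\delta\}=o(s)$.
\end{lem}

\begin{proof}
If $\lambda_0<\infty$, choose $\eps^2<\delta$ and use $\hat f\to0$. So let $\lambda\to\infty$. Fix $\alpha>0$, put $k=\lceil\alpha s\rceil$, and suppose there are disjoint sets $I_1,I_2$, each containing $k$ such indices.

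Hold $\mu$ and $\sigma$ fixed. The Hessian of $\cF$ in $(\phi_j)_{j\in I_1\cup I_2}$ is positive semidefinite at the minimizer. After dividing row and column $j$ by $\mu_j$, its off-diagonal entries are $X_i^\top X_j$ and its diagonal entries are
\[ \{\mu_j^2\phi_j(1-\phi_j)\}^{-1}\le2/(\delta L). \]
An off-diagonal block of a positive semidefinite matrix has nuclear norm at most half the trace of the matrix. Writing $X_I$ for the submatrix of columns in $I$, we get
\[ \|X_{I_1}^\top X_{I_2}\|_*\le2k/(\delta L). \]

On the other hand, for fixed $I_1$ and $I_2$,
\[ X_{I_1}^\top X_{I_2}=n^{-1/2}(X_{I_1}^\top X_{I_1})^{1/2}\,\Omega, \]
with $\Omega$ a standard Gaussian $k\times k$ matrix. The function $\|\Omega\|_*$ is $\sqrt k$-Lipschitz, and its median is at least $ck^{3/2}$ because $\|\Omega\|_*\ge\|\Omega\|_F^2/\|\Omega\|_{\rm op}$. So it falls below $ck^{3/2}/2$ with probability at most $e^{-c'k^2}$. There are at most $p^{2k}=e^{o(k^2)}$ pairs of sets. With (D3), every pair therefore satisfies $\|X_{I_1}^\top X_{I_2}\|_*\ge ck^{3/2}/(4\sqrt n)$. The two bounds give $\alpha\lambda\le C/\delta^2$, a contradiction.
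\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
By Lemmas~\ref{lem:signal} and \ref{lem:order}, the coordinates in $S$ contribute $2sL\{w+o(1)\}$ to the squared error and $o(sL)$ to the variance. On $N\setminus J$ we have $\sum m_j^2\le\eps^2V$. On $J$, Lemmas~\ref{lem:crude} and \ref{lem:polar} give $\sum\nu_j\le2F+\eps^2H+o(sL)$. So, up to $C\eps^2sL$, the null coordinates contribute $H$ to the squared error and $V$ to the variance. Apply Lemma~\ref{lem:order} and let $\eps\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:selection}]
The first claim follows from Lemma~\ref{lem:signal}, since $K=o(sL)$. If $\eps^2<\min(c,1-c)$, Lemma~\ref{lem:polar} shows that $|\hat S_c\setminus S|$ differs from $F$ by at most $C\eps^2s$. Apply Lemma~\ref{lem:order} and let $\eps\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}

Under the prior, $\|\theta^\star\|^2/(2sL)\to a$ and $|S|/s\to1$ in mean square.

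Consider $\Delta^n$ first. We have $\|y\|/\sqrt n\to1$, and (D2) gives $\sum_S(X_j^\top y-\theta_j^\star)^2=o(sL)$. So Lemma~\ref{lem:signal} applies with $x_j=Y_j$ and $K_S=0$. Given $\theta^\star$ and $y$, the variables $Y_j$, $j\in N$, are independent standard normals. By Lemma~\ref{lem:null},
\[ \sum_N\rho(Y_j)^2=o(s), \qquad \sum_N\rho(Y_j)^2Y_j^2=o(sL), \qquad \sum_N\Delta^n\theta_j^2=2sL\{w_0+o(1)\}. \]
This proves the claims for $\Delta^n$. It also shows that the mean of $\Delta^n$ is within $o(sL)$ of $\theta^\circ$ in squared norm.

Now project the mean and the vector of inclusion probabilities of $\Delta^n$ onto centered balls of radii $C\sqrt{sL}$ and $C\sqrt s$. By uniform integrability, this gives estimators of $\theta^\circ$ and $1_{S_1}$ with Bayes risks $o(sL)$ and $o(s)$. The posterior means of these two quantities do at least as well.

For the weak effects, let $b_j=\Pi^n(0<\theta_j^2\le2L)$. Let $b_j'$ be the same probability when the other coordinates of $\theta^\star$ are also revealed. By Jensen's inequality,
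\[ \E b_j^2\le\E b_j'^2=\E\{b_j'\,1_{S_0}(j)\}. \]
Bayes's rule gives $b_j'\le\min\{1,2e^{T_j^2/2-L}\}$, where $T_j=\|X_j\|\theta_j^\star+X_j^\top z/\|X_j\|$. Given $j\in S_0$, $T_j^2/(2L)$ converges in law to a variable that is almost surely less than one. Hence $\E\sum_jb_j^2=o(s)$. The posterior mean of the weak part of $\theta$ has squared norm at most $2L\sum_jb_j^2=o(sL)$.

This proves the claim about inclusion probabilities, and shows that $\|m-\theta^\circ\|^2=o(sL)$. The squared error follows. Finally, $\Pi^n\|\theta\|^2=2sL\{a+o(1)\}$ and $\|m\|^2=2sL\{a-w_0+o(1)\}$, and their difference is the total variance. \qed

\subsection{Proof of Theorem~\ref{thm:uq}}

By Theorem~\ref{thm:rate}, Lemma~\ref{lem:crude}(ii) and Chebyshev's inequality, the squared radius of $B_M(\hQ)$ is $2sL\{M^2v_n+o(1)\}$. The squared distance from its center to $\theta^\star$ is $2sL\{w_n+f_n+o(1)\}$. This proves the first statement.

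Under the prior, $\Psi'(0)=w_0$. If $\lambda_0=0$, then $f^*=0$ and $v^*=w_0$. If $0<\lambda_0<\infty$, then $v^*<w_0$, because $\Psi'(-\lambda_0w_0)<w_0$. If $\lambda_0=\infty$, then $v^*\le w_0/2$. Applied along subsequences, these facts give claims 1 and 2. If $n=o(n^\star)$, then $f^*=w_0$ and $v^*=0$, which gives claim 3.

The factors of $\Delta^n$ satisfy \eqref{eq:stationary} with $\|X_j\|$ replaced by one, so Lemma~\ref{lem:crude}(ii) holds for them too. Claim 4 then follows from Theorem~\ref{thm:exact}. \qed

\begin{thebibliography}{99}

\bibitem[Bhamidi et~al.(2017)]{bhamidi}
Bhamidi, S., Dey, P.~S., and Nobel, A.~B. (2017). Energy landscape for large average submatrix detection problems in Gaussian random matrices. {\em Probab. Theory Related Fields}, 168.

\bibitem[Carbonetto and Stephens(2012)]{carbonetto}
Carbonetto, P. and Stephens, M. (2012). Scalable variational inference for Bayesian variable selection in regression, and its accuracy in genetic association studies. {\em Bayesian Anal.}, 7.

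\bibitem[Celentano et~al.(2023)]{celentano}
Celentano, M., Fan, Z., Lin, L., and Mei, S. (2023). Mean-field variational inference with the TAP free energy: Geometric and statistical properties in linear models. arXiv:2311.08442.

\bibitem[Davidson and Szarek(2001)]{davidson}
Davidson, K.~R. and Szarek, S.~J. (2001). Local operator theory, random matrices and Banach spaces. In {\em Handbook of the Geometry of Banach Spaces}, Vol.~I. North-Holland.

\bibitem[Frieze(1990)]{frieze}
Frieze, A.~M. (1990). On the independence number of random graphs. {\em Discrete Math.}, 81.

\bibitem[Genovese et~al.(2012)]{genovese}
Genovese, C.~R., Jin, J., Wasserman, L., and Yao, Z. (2012). A comparison of the lasso and marginal regression. {\em J. Mach. Learn. Res.}, 13.

\bibitem[Ghorbani et~al.(2019)]{ghorbani}
Ghorbani, B., Javadi, H., and Montanari, A. (2019). An instability in variational inference for topic models. In {\em International Conference on Machine Learning}.

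\bibitem[Guerra(2003)]{guerra}
Guerra, F. (2003). Broken replica symmetry bounds in the mean field spin glass model. {\em Comm. Math. Phys.}, 233.

\bibitem[Laurent and Massart(2000)]{laurent}
Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. {\em Ann. Statist.}, 28.

\bibitem[Lee et~al.(2025)]{lee}
Lee, S., Deb, N., and Mukherjee, S. (2025). CLT in high-dimensional Bayesian linear regression with low SNR. arXiv:2507.23285.

\bibitem[Li et~al.(2026)]{li}
Li, H., Golub, Y., and Lu, X. (2026). Adaptive mixture variational inference for spike-and-slab regression. arXiv:2609.38656.

\bibitem[Martin(2021)]{martin}
Martin, R. (2021). Asymptotically optimal inference in sparse sequence models with a simple data-dependent measure. arXiv:2101.02983.

\bibitem[Mitchell and Beauchamp(1988)]{mitchell}
Mitchell, T.~J. and Beauchamp, J.~J. (1988). Bayesian variable selection in linear regression. {\em J. Amer. Statist. Assoc.}, 83.

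\bibitem[Mukherjee and Sen(2022)]{mukherjee}
Mukherjee, S. and Sen, S. (2022). Variational inference in high-dimensional linear regression. {\em J. Mach. Learn. Res.}, 23.

\bibitem[Ndaoud and Tsybakov(2020)]{ndaoud}
Ndaoud, M. and Tsybakov, A.~B. (2020). Optimal variable selection and adaptive noisy compressed sensing. {\em IEEE Trans. Inform. Theory}, 66.

\bibitem[Ormerod et~al.(2017)]{ormerod}
Ormerod, J.~T., You, C., and M\"uller, S. (2017). A variational Bayes approach to variable selection. {\em Electron. J. Stat.}, 11.

\bibitem[Qiu(2023)]{qiu}
Qiu, J. (2023). Sub-optimality of the naive mean field approximation for proportional high-dimensional linear regression. In {\em Advances in Neural Information Processing Systems}, 36.

\bibitem[Ray and Szab\'o(2022)]{ray}
Ray, K. and Szab\'o, B. (2022). Variational Bayes for high-dimensional linear regression with sparse priors. {\em J. Amer. Statist. Assoc.}, 117.

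\bibitem[Yang and Martin(2020)]{yang}
Yang, Y. and Martin, R. (2020). Variational approximations of empirical Bayes posteriors in high-dimensional linear models. arXiv:2007.15930.

\end{thebibliography}

\end{document}
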